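# Bayesian Manipulation of the Borda Rule: Balanced Strategies for Any Number of Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition that knows only the distribution of the sincere votes must decide how to divide its points among the rivals of its desired alternative. For the Borda rule, Lu, Tang, Procaccia and Boutilier showed that one of two strategies, *balanced* or *near-balanced*, is optimal under impartial (and impartial anonymous) culture, provided there are three alternatives and the coalition has even size. We extend the analysis to any number of alternatives and eliminate the near-balanced strategy. Under impartial culture, the balanced strategy is exactly optimal for all but finitely many combinations of the numbers of alternatives, sincere voters and manipulators. Under impartial anonymous culture, there are at most finitely many exceptions for each number of alternatives. With three alternatives there are no exceptions under either model.

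## 1 INTRODUCTION

Manipulators seldom know how others will vote. Lu *et al.* [8] therefore proposed that a coalition should maximize the *probability* that its desired alternative wins. Under symmetric beliefs the natural choice is the *balanced strategy*, which ranks the desired alternative first and spreads the remaining points as evenly as possible. They proved that this strategy is optimal for $k$-approval under impartial culture (IC) and impartial anonymous culture (IAC).

Their result for Borda [8, Thm. 2] is narrower. With three alternatives and an even number $c$ of manipulators, either the balanced strategy or a near-balanced one, in which the rivals' totals differ by at most two, is optimal. They single out the balanced strategy only when $c \bmod 4$ is suitably matched to the parity of the number of sincere voters. We know of no later improvement.

Our main contribution is to settle the Borda case under IC for any number of alternatives, up to a finite set of parameter values. The result asserts exact optimality and assumes no relation among the parameters. It covers, for instance, four alternatives with many sincere voters, and two sincere voters with many alternatives. We also treat IAC for every fixed number of alternatives, and we resolve the three-alternative case completely.

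## 2 BACKGROUND

### 2.1 VOTING RULES AND RANKING MODELS

There are $m\ge3$ alternatives, $n\ge 1$ sincere voters and $c\ge 1$ manipulators. Under *Borda*, a vote awards $m-1,\dots,0$ points from top to bottom, and the highest total wins. Under *IC*, the sincere votes are independent uniform rankings. Under *IAC*, all *voting situations* (multisets of $n$ rankings) are equally likely.

### 2.2 MANIPULATION

With complete information, coalitional manipulation of Borda is NP-hard [1, 3]. Pritchard and Wilson [12] and Durand [4] study the existence of manipulating coalitions in random elections, where the ballots may depend on the realized profile. Guo *et al.* [6] use majorization to study a coalition's score vectors, also with known sincere scores. Models in which a manipulator knows only a set of possible profiles appear in [2, 5]. These works do not address the Bayesian optimum.

The classical route to optimality of an even split is to make equalizing transfers. Marshall and Olkin [10] show that such transfers increase a joint distribution function when the density is Schur-concave. We also use transfers, but Borda scores need not have a Schur-concave law: among three-voter profiles, 12 have scores $(3,3,3)$ while 15 have scores $(4,2,3)$.

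### 2.3 PROBABILISTIC TOOLS

Convolution preserves log-concavity of sequences without internal zeros, and it preserves the property of being symmetric and unimodal [13]. Hoeffding's inequality [7] states that a sum of $n$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by at least $t$ with probability at most $\exp(-2t^2/(n\ell^2))$.

## 3 OPTIMAL BAYESIAN MANIPULATION OF BORDA

### 3.1 THE MODEL

The coalition wants $d$ to win against the *rivals* $1,\dots,m-1$. As in [8], ties are broken against $d$. Moving $d$ to the top of a ballot never hurts, so we consider only strategies that rank $d$ first throughout.

Let $S_j$ be the sincere score of $j$, let $D_j=S_j-S_d$, and let $N=n(m-1)$. If the coalition gives rival $j$ a total of $\sigma_j$ points, then $d$ wins with probability
$$F(u)=\Pr(D_j\le u_j\text{ for all rivals }j),\qquad u_j=c(m-1)-\sigma_j-1.$$
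The *thresholds* $u_j$ lie in $[c-1,c(m-1)]$ and have mean $cm/2-1$.

For $c\ge2$, a strategy is *balanced* if any two thresholds differ by at most one. This determines $u$ up to order. For $c=1$ all strategies are equivalent, and we call them all balanced.

Balanced strategies exist by a standard construction. Two ballots that order the rivals oppositely give them equal totals, so it suffices to treat $c=3$. Label the $R=m-1$ rivals by $i=0,\dots,R-1$, and give $i$ the scores $i$ and $(i+\lfloor R/2\rfloor)\bmod R$ on two ballots. For odd $R$ the sums are $R$ consecutive integers. For even $R$ they form a progression of step two with each value occurring twice. A third ballot awarding points in the reverse order of these sums balances the totals.

### 3.2 ANALYTICAL RESULTS

**Theorem 1.** *For all but finitely many triples $(m,n,c)$, the balanced strategy is optimal for Borda under IC, and an unbalanced strategy is optimal only if it wins with probability one. In particular, there are absolute constants $m_0,n_0$ such that this holds for every $c$ whenever $m\ge m_0$ or $n\ge n_0$.*

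**Theorem 2.** *For each $m$, the balanced strategy is optimal for Borda under IAC for all but finitely many pairs $(n,c)$.*

**Theorem 3.** *For $m=3$, the balanced strategy is optimal for Borda under both IC and IAC, for all $n$ and $c$.*

All three proofs start from the same reduction. If $c\ge2n$, the balanced thresholds are at least $nm-1\ge N$, and $d$ wins surely. We therefore assume $2\le c<2n$.

Let $u$ be an integer vector with the range and mean given above, not necessarily realized by ballots. Suppose its minimum is $u_1=a$ and its maximum is $u_2=b\ge a+2$. Then
$$a\ge1,\qquad a+1\le cm/2,\qquad b\ge m. \tag{1}$$
Let $H$ be the event that $D_j\le u_j$ for all $j\ge3$. By the symmetry between rivals 1 and 2, replacing $(a,b)$ with $(a+1,b-1)$ changes $F$ by $G-L$, where
$$G=\Pr(D_1=a+1,\ D_2\le b-1,\ H),\qquad L=\Pr(D_1=b,\ D_2\le a,\ H).$$
Each such transfer decreases $\sum u_j^2$, so repeated transfers end at the balanced vector. If $a\ge N$, then $F(u)=1$ and $G=L=0$. **It thus suffices to prove $G\ge L$ when $a<N$**, which we assume from now on. Strict inequality gives the uniqueness statement in Thm. 1.

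Put $W=D_1+D_2$, $X=D_1-D_2$ and $\mathcal E=H\cap\{W\le a+b\}$. Condition on any information that determines $W$ and $H$, and let $h$ be the conditional mass function of $X$. Then
$$G=\mathbb E[\mathbf 1_{\mathcal E}\,h(x')],\quad L=\mathbb E[\mathbf 1_{\mathcal E}\,h(x)],\qquad x'=2a+2-W,\quad x=2b-W. \tag{2}$$
On $\mathcal E$ we have $x-x'\ge2$ and $x+x'\ge2$, so $|x'|\le x-2$.

## 4 IMPARTIAL CULTURE WITH MANY VOTERS

**Proposition 4.** *There is an absolute constant $C_0$ such that $G>L$ under IC whenever $n\ge C_0\log(nm)$.*

Throughout this section $n/\log(nm)$ is sufficiently large. For any fixed $\gamma>0$, this makes $e^{-\gamma n}$ smaller than any fixed power of $1/(nm)$.

Condition on the positions of all alternatives except 1 and 2 in every vote. Then $X=\sum_v\pm g_v$ with independent fair signs, where $g_v$ is the distance between the two free positions in vote $v$. We first show that its law $h$ is almost unimodal. Proving log-concavity by tilting and Fourier inversion follows Odlyzko and Richmond [11]. Here the summands are random, and we need uniformity in $m$.

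**Lemma 5.** *Let $\eta=1/(nm^2)$. Except with probability $16me^{-n/50}$ over the $g_v$, the following hold for all $y\in[0,nm/30]$ with the parity of $X$:*
$$h(y)\ge\frac{\exp(-30y^2/(nm^2))}{2m\sqrt n},\qquad h(y+2)\le(1-\eta)h(y).$$

*Proof.* The signed difference of two alternatives' points in a random vote equals $g$ with probability $(m-|g|)/(m(m-1))$, for $0<|g|<m$. Hence, for $\pi/(2m)\le\xi\le\pi/2$,
$$\mathbb E\sin^2(g_v\xi)=\frac{m^2-\sin^2(m\xi)/\sin^2\xi}{2m(m-1)}\ge\frac5{18},$$
since $m\sin\xi\ge3/2$. Choose at most $16m$ points of this interval so that every $\xi$ in it is within $1/(20m)$ of one. By Hoeffding's inequality, except with the stated probability, the average of $\sin^2(g_v\xi)$ is at least $5/18-1/10$ at each chosen point. This average is $m$-Lipschitz in $\xi$, so it is at least $1/8$ on the whole interval. Using concavity of the sine for smaller $\xi$, we obtain
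$$\sum_v\sin^2(g_v\xi)\ge\frac n8\min\{1,(2m\xi/\pi)^2\}\qquad(|\xi|\le\pi/2). \tag{3}$$
Letting $\xi\to0$ gives $\sum g_v^2\ge nm^2/20$.

Let $h_\theta(z)=h(z)e^{\theta z}/\prod_v\cosh(\theta g_v)$. For $0\le\theta\le1/m$, its mean is $\sum g_v\tanh(\theta g_v)\ge\theta nm^2/30$. We can therefore choose $\theta\le30y/(nm^2)$ so that the mean is $y$. Since $\operatorname{sech}^2(\theta g_v)\ge0.4$, the variance $s^2$ lies in $[nm^2/50,nm^2]$. The centered characteristic function $\Phi$ satisfies
$$|\Phi(\xi)|=\prod_v\bigl(1-\operatorname{sech}^2(\theta g_v)\sin^2(g_v\xi)\bigr)^{1/2}\le\exp\Bigl(-\frac n{40}\min\{1,(2m\xi/\pi)^2\}\Bigr).$$
Fourier inversion gives
$$h_\theta(y)=\frac1\pi\int_{-\pi/2}^{\pi/2}\Phi(\xi)\,d\xi,\qquad 2h_\theta(y)-h_\theta(y-2)-h_\theta(y+2)=\frac4\pi\int_{-\pi/2}^{\pi/2}\Phi(\xi)\sin^2\xi\,d\xi.$$
The range $|\xi|>\pi/(2m)$ contributes $O(e^{-n/40})=o(s^{-3})$. On the rest, substitute $\xi=t/s$. There $|\Phi(t/s)|\le e^{-t^2/100}$, and $\Phi(t/s)\to e^{-t^2/2}$ because the summands are $O(m)=o(s)$. By dominated convergence, the two expressions are asymptotic to $\sqrt{2/\pi}/s$ and $4\sqrt{2/\pi}/s^3$. This holds along any sequence of parameters with $n/\log(nm)\to\infty$, and hence uniformly.

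The first estimate and $h(y)\ge e^{-\theta y}h_\theta(y)$ give the lower bound. The two estimates together give $h_\theta(y-2)+h_\theta(y+2)\le2(1-\eta)h_\theta(y)$. By AM–GM, and since the tilt cancels,
$$h(y-2)h(y+2)\le(1-\eta)^2h(y)^2.$$
The decay bound follows by induction on $y$, starting from $h(-2)=h(2)$ or $h(-1)=h(1)$. □

*Proof of Prop. 4.* Let $\varepsilon=1/2000$.

*Case 1: $a\le\varepsilon nm$.* For $x>nm/30$, Hoeffding's inequality gives $h(x)\le e^{-n/1800}$. Lemma 5 and Eq. (2) therefore yield
$$L\le(1-\eta)G+e^{-n/1800}+16me^{-n/50}.$$
The event $\mathcal E$ holds whenever $d$ has a maximal sincere score, so $\Pr(\mathcal E)\ge1/m$. Also $\Pr(|W|>\varepsilon nm)\le2e^{-\varepsilon^2n/8}$. Thus, with probability at least $1/(2m)$, we simultaneously have $\mathcal E$, the conclusion of Lemma 5, and $|x'|\le4\varepsilon nm$. It follows that $G\ge e^{-n/8000}/(4m^2\sqrt n)$. Hence $\eta G$ exceeds the sum of the two error terms, and $G>L$.

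*Case 2: $a>\varepsilon nm$.* Let $q(k)=\Pr(D_1=k)$. Condition on the signed difference between the points of 1 and $d$ in each vote. Reversing a vote and then exchanging 1 and $d$ preserves this difference, and negates the vote's contribution to $D_j-D_1/2$ for $j\ge2$. These contributions are therefore conditionally independent, symmetric and bounded by $m$. Hoeffding's inequality gives $\Pr(D_j\ge k\mid D_1=k)\le e^{-k^2/(8nm^2)}$, so
$$G\ge(1-me^{-\varepsilon^2n/8})\,q(a+1).$$
Since $L\le q(b)$, it suffices to prove
$$q(k+1)\le e^{-1/N}q(k)\qquad(k\ge\varepsilon nm), \tag{4}$$
which also implies $q(a+1)\ge q(N)>0$.

Let $T(g)=\max(m-|g|,0)$. One vote's contribution to $D_1$ has law proportional to $Q=T-m\delta_0$. The second difference of $T$ is $\delta_m-2\delta_0+\delta_{-m}$, so that of $T*T$ is $3k-2m$ at $0\le k\le m$. Since $Q*Q=T*T-2mT+m^2\delta_0$, summation gives
$$(Q*Q)(k)-(Q*Q)(k+1)=(2k-1)m-\tfrac32k(k+1)\qquad(1\le k\le m-1).$$
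This is concave in $k$ and nonnegative at both endpoints. The difference is $m^2-m$ at $k=0$. It is nonnegative for $k\ge m$ by unimodality of $T*T$. Thus $Q*Q$ is symmetric and unimodal, and after normalization it is a mixture of uniform laws on intervals $[-r,r]$ with $r\le2m-2$.

Pair the votes. Condition on the radius $r$ for each pair, and on the contribution $g$ of the leftover vote ($g=0$ if there is none). Then $D_1-g$ has a symmetric log-concave law $p$ supported in $[-N,N]$. For $l=k-g\ge\varepsilon nm/2$ we have $p(l)\le e^{-\varepsilon^2n/16}\le p(0)/e$, because $p(0)\ge1/(2N+1)$. If $p(l)>0$, then
$$p(l+1)/p(l)\le(p(l)/p(0))^{1/l}\le e^{-1/N}.$$
Otherwise $p(l+1)=0$. Averaging proves Eq. (4). □

## 5 IMPARTIAL CULTURE WITH FEW VOTERS

With few voters, the errors in Sec. 4 are no longer negligible. We count profiles instead, using the large number of positions.

**Proposition 6.** *For every $C_1$ and all sufficiently large $m$, we have $G>L$ under IC whenever $2\le n\le C_1\log m$.*

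In this section $A\lesssim B$ means $A\le(\log m)^{O(1)}B$, with the constant depending only on $C_1$. In particular $n\lesssim1$.

### 5.1 A COUNTING FORMULATION

Put $k_0=a+1$. By Eq. (1) and $c<2n$, we have $k_0\le N-m/4$. Call the rivals $2,\dots,m-1$ *bystanders*, and give them thresholds $u'_2=a$ and $u'_j=u_j$ for $j\ge3$.

A profile is specified by the vectors $p,y\in\{0,\dots,m-1\}^n$ of points awarded to 1 and $d$, together with the relative orders $\tau$ of the bystanders. The only restriction is that there is no *collision* $p_v=y_v$. Write $|p|=\sum_vp_v$.

For fixed $\tau$, let $I_k$ count the collision-free pairs $(p,y)$ with $|p|-|y|=k$ and $D_j\le u'_j$ for all bystanders. With $\tau$ uniform,
$$(m(m-1))^n(G-L)\ge\mathbb E_\tau[I_{k_0}-I_b]. \tag{5}$$

Let $R_j$ be the Borda score of $j$ in $\tau$, so that $R_j\le S_j\le R_j+2n$. Define
$$M=\max\{0,\max_j(R_j-u'_j)\},\qquad\Delta_k=N-k-M.$$
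The bystander constraints require $|y|\ge M$, and they hold automatically if $|y|\ge M+2n$. Call $j$ *critical* if $R_j-u'_j>M-2n$. When $|y|\ge M$, only a critical bystander can violate its constraint. Let $r$ be the number of critical bystanders.

Let $J_k$ count all pairs $(p,y)$, with collisions allowed, such that $|p|-|y|=k$ and $|y|\ge M$. Put $K_k=J_k-I_k\ge0$. If $f(s)$ counts the vectors $y$ with $|y|=s$, then $f$ is log-concave and symmetric about $N/2$, and
$$J_k=\sum_{s\ge M}f(s)f(s+k).$$
We show that the decrease of $J_k$ outweighs the variation of $K_k$.

### 5.2 THE MAIN TERM

**Lemma 7.** *Let $k\ge0$ and $\Delta=\Delta_k\ge1$. Then $J_{k+1}\le J_k$. If $M\ge\Delta n\log m$ or $k\ge3m/4$, then $J_k-J_{k+1}\gtrsim J_k/\Delta$.*

*Proof.* Log-concavity gives $f(s+1)f(s+k)\ge f(s)f(s+k+1)$. By AM–GM,
$$2f(s)f(s+k+1)\le f(s)f(s+k)+f(s+1)f(s+k+1).$$
Summing over $s\ge M$ gives $J_k-J_{k+1}\ge\frac12f(M)f(M+k)$.

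Suppose $M\ge\Delta n\log m$. Then $M+k=N-\Delta\ge N/2$, so $f(s+k)\le f(M+k)$ for $s\ge M$. Since $f(0)=1$ and $f(M)\le m^n$, log-concavity gives $f(s)\le ef(M)$ for $M\le s\le M+\Delta$. Hence $J_k\le e(\Delta+1)f(M)f(M+k)$, and the claim follows.

Now suppose $M<\Delta n\log m$ and $k\ge3m/4$. Then $N-k\lesssim\Delta$. The ratio $f(s+k+1)/f(s+k)$ is nonincreasing in $s$, so $J_{k+1}/J_k\le Q_{k+1}/Q_k$, where $Q_k=\sum_{s\ge0}f(s)f(s+k)$. Note that $Q_k$ counts the vectors $z\in\{0,\dots,m-1\}^{2n}$ with $|z|=N+k$.

We use the weights $w(i)=i(m-i)$ familiar from $\mathfrak{sl}_2$ proofs of unimodality [13]. Each $z$ with $|z|=N+k+1$ distributes a unit mass among the vectors $z-e_i$, in proportion to $w(z_i)$. For a recipient $z'$, put $V=\sum_iw(z'_i+1)$. Then
$$V\le m(N-k),\qquad\sum_iw(z'_i)=V+2k.$$
Every sender to $z'$ has total weight at least $V+2k-m\ge V+m/2$. Thus $z'$ receives at most $V/(V+m/2)$, and
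$$Q_{k+1}/Q_k\le1-\frac1{2(N-k)+1}.\qquad\square$$

### 5.3 THE ERROR TERM

**Lemma 8.** *Let $P\subset\mathbb R^\ell$ be a convex body containing a cube $z+[-\rho,\rho]^\ell$, where $\rho\ge\ell\ge2$. Let $A$ be an $i\times\ell$ matrix of rank $i\in\{1,2\}$ with entries in $\{0,\pm1\}$. Each fiber of $A$ contains an $O((\ell^2/\rho)^i)$ fraction of the integer points of $P$.*

*Proof.* Let $P_\pm$ be the dilates of $P$ about $z$ by $1\pm1/(2\rho)$. The unit cubes centered at the integer points of $P$ cover $P_-$ and lie in $P_+$. Moreover $\operatorname{vol}P_+=O(\operatorname{vol}P_-)$. Let $Z$ be the union of those cubes whose centers lie in the given fiber. Then $AZ$ has $\ell_\infty$-diameter at most $\ell$.

Choose $i$ coordinates on which $A$ has a nonzero minor, and vary them over a grid of spacing $3\ell^2$. This gives at least $(2\rho/(3\ell^2))^i$ points $z'$ of the cube whose images under $A$ are more than $\ell^2$ apart. The sets $(1-1/\ell)Z+z'/\ell$ are disjoint subsets of $P_+$, and each has volume at least $\frac14\operatorname{vol}Z$. The bound follows. □

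**Lemma 9.** *If $k\ge0$ and $\Delta=\Delta_k\ge m^{1/10}$, then $K_k\le J_k/2$ and $K_k-K_{k+1}\lesssim(r+1)J_k/\Delta^2$.*

*Proof.* Eliminate $y_n$. Then $J_k$ counts the integer points of a polytope of dimension $2n-1$. This polytope contains a cube of radius $\Delta/(4n^2)$ centered at
$$p_v=m-1-\frac{\Delta}{2n},\qquad y_v=\frac{M+\Delta/2}{n}.$$
By Lemma 8, prescribing one of the quantities $p_v$, $p_v-y_v$ and $|y|$ leaves $\lesssim J_k/\Delta$ points. Prescribing two with independent linear parts leaves $\lesssim J_k/\Delta^2$ points.

A pair counted by $K_k$ has a collision or has $M\le|y|<M+2n$. This proves the first claim. For the second, divide these pairs into three classes, and map each class toward the same class at $k+1$.

1. *There is a collision in some vote $v\ge2$.* Increase $p_1$ by one. This fails only if $p_1=m-1$.
2. *The only collision is in vote 1.* Increase $p_2$ by one. This fails only if $p_2=m-1$ or $p_2-y_2=-1$.
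3. *There is no collision, but some bystander violates its constraint.* Increase $p_1$ by one. This fails only if $p_1=m-1$, or $p_1-y_1=-1$, or the alternative directly above rival 1 in vote 1 is critical. Given $\tau$, the last possibility allows at most $2r$ values of $p_1$. In this class $|y|$ takes at most $2n$ values.

The maps are injective where they succeed, so $K_k-K_{k+1}$ is at most the number of failures. The failures lie in $O(n(r+1))$ sets, each prescribing two of the listed quantities. Their linear parts are independent, except for $(p_1-y_1,p_2-y_2)=(0,-1)$ when $n=2$. That set is empty because $k\ge0$. □

### 5.4 COMBINING THE ESTIMATES

*Proof of Prop. 6.* Call $\tau$ *sparse* if $r<r_0=\lceil m^{1/20}\rceil$. The values $R_j-u'_j$ of critical bystanders differ by less than $2n$. Fix $r_0$ bystanders, condition on votes $2,\dots,n$ of $\tau$, and reveal their positions in vote 1 one at a time. If all are to be critical, each after the first has at most $4n$ permissible positions among at least $m/2$. Hence
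$$\Pr(\tau\text{ is not sparse})\le\binom m{r_0}(8n/m)^{r_0-1}\le e^{-m^{1/20}}. \tag{6}$$

Fix a sparse $\tau$ and a $k\ge0$ with $\Delta_k\ge m^{1/10}$. If $k\ge3m/4$, Lemmas 7 and 9 give
$$I_k-I_{k+1}\gtrsim I_k/\Delta_k. \tag{7}$$
If $k<3m/4$, they give
$$I_{k+1}\le(1+m^{-1.9})I_k. \tag{8}$$
Indeed, when $M\ge\Delta_kn\log m$ we even have Eq. (7). Otherwise $\Delta_k\gtrsim N-k\ge m$, and we use $J_{k+1}\le J_k\le2I_k$.

Put $B=(2m^{1/10})^nm^{n-1}$. We claim that
$$I_b\le(1-\gamma)I_{k_0}+B \tag{9}$$
for some $\gamma\in[0,1]$, where $\gamma\gtrsim1/\max(1,\Delta_{k_0})$ if $k_0\ge3m/4$, and $\gamma\gtrsim1$ if $k_0<3m/4$.

If $\Delta_b<m^{1/10}$, every pair counted by $J_b$ has $N-|p|<m^{1/10}$. Then $I_b\le J_b\le B$, and we take $\gamma=1$. Otherwise Eqs. (7) and (8) cover every step from $k_0$ to $b$. For $k_0\ge3m/4$, the first step supplies $\gamma$, and later steps do not increase $I_k$. For $k_0<3m/4$, the steps below $3m/4$ contribute a factor of at most $\exp(m^{-0.9})$. Since $b\ge m$, at least $m/5$ steps then obey Eq. (7), each with relative decrease $\gtrsim1/m$. This proves Eq. (9).

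It remains to show that $\gamma I_{k_0}$ usually far exceeds $B$. Let $\beta=1-1.1/n$. Since $u'_j\ge a$,
$$\Delta_{k_0}\ge\min\{m/4,\ N-1-\max_jR_j\}.$$
If $N-1-R_j<m^\beta$, then $j$ occupies one of the top $m^\beta$ positions in every vote of $\tau$. The probability that some $j$ does so is at most $m(m^\beta/(m-2))^n=o(1)$. So with probability $1-o(1)$, $\tau$ is sparse and
$$\Delta':=\min\{\Delta_{k_0},m/8\}\ge m^\beta/8.$$

Fix such a $\tau$. For $0\le s\le m-1$ we have $f(s)=\binom{s+n-1}{n-1}$. Symmetry and unimodality then give $f(s)\ge(\min\{s,N-s,m-1\}/n)^{n-1}$ for $0\le s\le N$. In $J_{k_0}$, keep the terms $s=N-k_0-t$ with $\Delta'/2\le t\le\Delta'$. These have $s\ge m/8$, so
$$I_{k_0}\ge J_{k_0}/2\ge(\log m)^{-O(n)}(\Delta')^n\min\{m,k_0+\Delta'\}^{n-1}.$$
Also $\Delta_{k_0}\lesssim\Delta'$. Up to a factor $(\log m)^{-O(n)}$, the product $\gamma I_{k_0}$ is therefore at least $m^{(1+\beta)(n-1)}$ if $k_0\ge3m/4$, and at least $m^{\beta(2n-1)}$ otherwise. The second exponent is smaller than the first by $0.1$. It exceeds the exponent of $m$ in $B$ by
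$$\beta(2n-1)-(1.1n-1)=0.9n-2.2+1.1/n\ge n/20\qquad(n\ge2).$$
Hence $\gamma I_{k_0}\ge6B$ for large $m$.

Finally, $I_b\le m^{2n}$ for every $\tau$. Eqs. (6) and (9) give
$$\mathbb E_\tau[I_{k_0}-I_b]\ge3B-B-m^{2n}e^{-m^{1/20}}>0,$$
and Eq. (5) completes the proof. □

*Proof of Thm. 1.* If $n<C_0\log(nm)$, then $n\le C_1\log m$ for an absolute constant $C_1$. Props. 4 and 6 thus cover all but finitely many pairs $(m,n)$ with $n\ge2$. Only $2\le c<2n$ needs consideration, which leaves finitely many values of $c$ for each remaining pair, and none when $n=1$. □

## 6 IMPARTIAL ANONYMOUS CULTURE

*Proof of Thm. 2.* Thm. 3 covers $m=3$. Fix $m\ge4$ and let $n$ be large. Implied constants may depend on $m$. Note that $b=O(n)$.

*Case 1: $a+1>N-n/2$.* For $j\ge2$ we always have $D_1+D_j\le2N-n$. Thus $D_1=a+1$ forces $D_j\le a$. With $q(k)=\Pr(D_1=k)$, we get $G=q(a+1)$ and $L\le q(b)$. It suffices to show $q(k)\ge q(k+1)$ for $k>N-n/2$.

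Let $\nu_g$ count the voters who give rival 1 exactly $g$ more points than $d$. For $0<|g|<m$ there are $\mu_g=(m-|g|)\mu$ such rankings, where $\mu=(m-2)!$. The number of voting situations with a given $\nu$ is $\prod_g\binom{\nu_g+\mu_g-1}{\nu_g}$. When $D_1=k+1$, we have $\nu_{m-1}>n/2>\nu_{m-2}$. Moving one unit from $\nu_{m-1}$ to $\nu_{m-2}$ is injective, lowers $D_1$ by one, and multiplies this number by
$$\frac{1+(2\mu-1)/(\nu_{m-2}+1)}{1+(\mu-1)/\nu_{m-1}}>1.$$

*Case 2: $\kappa:=(a+1)/n\le m-3/2$.* A *type* $t$ is a pair of rankings that differ by exchanging 1 and 2. Let $g_t$ be the distance between these two rivals, and condition on the number $n_t$ of voters of each type. Then $X=\sum_tg_tU_t$, where the $U_t$ are independent and uniform on $\{-n_t,-n_t+2,\dots,n_t\}$. We use Eq. (2), and write $\nabla h(y)=h(y-2)-h(y)$.

First we bound possible losses. Adding to $g_tU_t$ an independent uniform variable on $\{-(g_t-1),-(g_t-3),\dots,g_t-1\}$ makes it uniform on a symmetric progression of step two. Do this for all types, and add a fair sign if needed to preserve parity. We obtain $X+Z$ with $Z$ even and $|Z|=O(1)$, and its law is symmetric and unimodal on its parity class. Therefore
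$$\nabla h(y)\ge-O(\|\nabla^2h\|_\infty)\qquad(y\ge2).$$
There are $(m-1)!\ge3$ types with $g_t=1$. Choose three, with counts $n_1,n_2,n_3$. Applying one difference to each of the first two uniform laws gives
$$\|\nabla^2h\|_\infty\le\frac4{(n_1+1)(n_2+1)(n_3+1)}.$$
Each value of $(n_1,n_2,n_3)$ arises in $O(n^3n^{m!-7})$ of the $\Theta(n^{m!-1})$ voting situations. So this bound has expectation $O(n^{-3}\log^3n)$. On $\mathcal E$, the difference $h(x')-h(x)$ is a sum of at most $b-a-1$ terms $\nabla h(y)$ with $y\ge2$. The negative contributions to $G-L$ thus total $O((b-a-1)n^{-3}\log^3n)$.

Next we find a larger gain. Let $A$ and $B$ be the types of the rankings $(1,2,\dots,m-1,d)$ and $(d,1,2,\dots,m-1)$. Put
$$\xi=1-\frac1{4m},\qquad\alpha=\frac{2\kappa+3-\xi}{2m}\in\Bigl[\frac1{3m},1-\frac1{3m}\Bigr].$$
For a small constant $\delta=\delta(m)>0$, consider the event that $n_A$ and $n_B$ are within $\delta n$ of $\alpha n$ and $(1-\alpha)n$. Its probability is $\Omega(1)$, uniformly in $\alpha$. Indeed, there are $\Omega(n)$ choices for each of the other $m!-4$ ranking counts, for $n_A$, and for the split within each of $A$ and $B$.

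Votes of types $A$ and $B$ contribute $2m-3$ and $-3$ to $W$. On this event, therefore, $W=(2\kappa-\xi)n+O(\delta n)$ and $x'=\xi n+O(\delta n)$. Both types rank 1 and 2 above all other rivals, so $D_j\le W/2+O(\delta n)\le a$ for $j\ge3$. Hence $\mathcal E$ holds.

The law of $U_A+U_B$ is a trapezoid. Between $|n_A-n_B|$ and $n_A+n_B$, it decreases by at least $(n+1)^{-2}$ per step. The other types shift $X$ by $O(\delta n)$. Since $|2\alpha-1|\le1-2/(3m)$, the point $x'$ stays on this slope after any such shift, at least $n/(20m)$ steps from its outer end. Consequently
$$h(x')-h(x)=\Omega\bigl(\min\{b-a-1,n\}\,n^{-2}\bigr)=\Omega((b-a-1)n^{-2}).$$
The resulting gain exceeds the losses for large $n$. Each remaining value of $n$ has only finitely many $c<2n$. □

## 7 THREE ALTERNATIVES

*Proof of Thm. 3.* Let $\chi_r(z)=z^r+z^{r-2}+\dots+z^{-r}$. Then
$$\chi_i\chi_j=\chi_{|i-j|}+\chi_{|i-j|+2}+\dots+\chi_{i+j}. \tag{10}$$
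Sum the monomials $t^{W/3}z^X$ over profiles (for IC) or voting situations (for IAC), and write the result as $\sum\mu_n(e,r)t^e\chi_r(z)$. By Eq. (2), $G-L$ is a positive multiple of
$$\sum_{3e\le a+b}\ \ \sum_{\substack{|2a+2-3e|\le r\le2b-2-3e\\ r\equiv e\ (\mathrm{mod}\ 2)}}\mu_n(e,r). \tag{11}$$
A term with $r=0$ occurs only if $3e=2a+2$, in which case $e\ge2$ is even.

*IC.* The generating function is $P^n$, where $P=s\chi_1+\chi_2-1$ and $s=t+t^{-1}$. By Eq. (10), the cone $\mathcal C$ of nonnegative combinations of the $t^e\chi_r$ is closed under products. We have
$$P^2=(s^2+2)+(s^2-1)\chi_2+2s\chi_3+\chi_4\in\mathcal C,$$
$$P^3=s^3(\chi_3+2\chi_1)+3s^2(\chi_4+\chi_2)+3s(\chi_5+\chi_1)+\chi_6-\chi_4+3\chi_2-3.$$
Thus $P^3-(5\chi_4+9\chi_2-3)\in\mathcal C$. The only negative coefficient for $n=3$ is $\mu_3(0,0)$, which does not occur in Eq. (11).

Furthermore, $P^2(5\chi_4+9\chi_2-3)\in\mathcal C$. Indeed, $\chi_r\chi_2$ contains $\chi_r$ for $r\ge1$, and the coefficient of $\chi_0$ is $6s^2-10=6t^2+2+6t^{-2}$. Hence $P^5\in\mathcal C$. Every $n\ge2$ other than 3 is a sum of twos and fives, which settles IC.

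*IAC.* Mark the number of voters by $\lambda$. The Cauchy identity for two pairs of variables [9, Ch. I, §4] states that
$$\prod_{\pm,\pm}(1-\lambda t^{\pm1}z^{\pm1})^{-1}=(1-\lambda^2)^{-1}\sum_{j\ge0}\lambda^j\chi_j(t)\chi_j(z).$$
The left side accounts for the four rankings with $d$ first or last. The other two contribute $\prod_\pm(1-\lambda z^{\pm2})^{-1}=(1+\lambda)^{-1}\sum_{i\ge0}\lambda^i\chi_{2i}(z)$. We have $\mu_n(-e,r)=\mu_n(e,r)$. For $e\ge0$ and $r\equiv e\pmod2$, Eq. (10) gives
$$\sum_n\mu_n(e,r)\lambda^n=\sum_{j=e,e+2,\dots}\frac{\lambda^{A_j}-\lambda^{B_j}}{(1-\lambda^2)^2},\qquad A_j=j+\frac{|j-r|}2,\quad B_j=\frac{3j+r}2+1. \tag{12}$$

The series $(\lambda^A-\lambda^B)/(1-\lambda^2)^2$ has nonnegative coefficients whenever $B-A$ is even and nonnegative. For odd $r$, this applies to $B_j-A_j=\min(j,r)+1$. For even $r\ge2$, pair $B_j$ with $A_{j+2}$ instead, since $B_j-A_{j+2}=\min(j,r-2)$. Therefore $\mu_n(e,r)\ge0$ for all $r\ge1$.

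If Eq. (11) contains $\mu_n(e,0)$, it also contains $\mu_n(e-1,3)$. Put $E=3e/2$. By Eq. (12), the sum of these two terms has generating function
$$\frac1{(1-\lambda^2)^2}\Bigl(\lambda^A+\frac{2\lambda^E(1-\lambda)}{1-\lambda^3}\Bigr),$$
where $A=E-1$ if $e=2$, and $A=E-3$ otherwise. Replacing $A$ by $E-1$ can only lower the coefficients, and yields
$$\frac{\lambda^{E-1}}{1-\lambda^6}\Bigl(1+\frac{2\lambda+2\lambda^3+\lambda^4}{1-\lambda^2}\Bigr).$$
All coefficients of this series are nonnegative, so $G\ge L$. □

## 8 CONCLUDING REMARKS

Outside a finite set of parameter values, a Borda coalition with IC beliefs needs no sampling or optimization. The balanced ballots of Sec. 3.1 are exactly optimal, and they do not depend on the number of sincere voters.

Two questions remain open. We have not computed the constants in Thm. 1, and we do not know whether the balanced strategy ever fails to be optimal. Under IAC, our threshold on the number of voters depends on $m$, and it would be interesting to remove this dependence.
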